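\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bbO}{\mathbb{O}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Orthogonal CCA and Noise-Robust CCA]{Orthogonal Canonical Correlation Analysis Is\\ Noise-Robust CCA up to a Sharp Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

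\begin{document}

\begin{abstract}
Orthogonal canonical correlation analysis (OCCA) maximizes a trace-fractional correlation over two matrices with $k$ orthonormal columns. Existing solvers are local, and their theory does not compare the computed correlation with the global maximum. We determine that maximum up to a factor of two. Let an adversary add noise to each view, of total variance at most that of the view's $k$ weakest principal components, and let $\kappa_k$ be the smallest leading canonical correlation it can produce. We prove that the OCCA maximum lies between $\kappa_k$ and $2\kappa_k$, and that both constants are best possible. The proof gives a deterministic polynomial-time $(1/2-\epsilon)$-approximation algorithm for all data and all $k$. It also shows that the worst-case gap of the natural semidefinite relaxation of OCCA is exactly two. For orthogonal multiset CCA on a weight graph of chromatic number $\chi$ we obtain the approximation factor $O(1+k^{-1}\log\chi)$, which for uniform weights matches the gap of our relaxation.
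\end{abstract}

\maketitle

\section{Introduction}

Classical canonical correlation analysis (CCA) \cite{hote} is solved by one singular value decomposition (SVD), but its projections distort the geometry of the data. Orthogonal CCA (OCCA) \cite{cugh} asks for orthonormal projections instead. If the two views have covariance matrices $A\in\bbR^{n\times n}$ and $B\in\bbR^{m\times m}$ and cross-covariance $C\in\bbR^{n\times m}$, the problem is
\begin{equation}\label{eq:occa}
\opt_k=\max_{X^{\T}X=Y^{\T}Y=I_k}f(X,Y),\qquad
f(X,Y)=\frac{\tr(X^{\T}CY)}{\sqrt{\tr(X^{\T}AX)\tr(Y^{\T}BY)}} .
\end{equation}
Zhang, Wang, Bai and Li \cite{zwbl} gave an efficient alternating method for \eqref{eq:occa}, based on a self-consistent-field (SCF) iteration, and extended it to a weighted multiset model (OMCCA). They also found that even its one-view subproblem can have local maximizers that are not global.

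Two basic questions remain. The first is computational: can any efficient method guarantee a fixed fraction of $\opt_k$? The second is about the model. Orthogonality is imposed partly in the expectation that it reduces sensitivity to noise \cite{zwbl}, but what property of the data does $\opt_k$ measure?

One theorem answers both. Let $\omega_k(A)$ be the sum of the $k$ smallest eigenvalues of $A$, a quantity that enters \cite{zwbl} through a convergence estimate. Adding independent noises with covariances $E_1$ and $E_2$ to the two views replaces $(A,B,C)$ by $(A+E_1,B+E_2,C)$. Define
\begin{equation}\label{eq:kappa}
\kappa_k=\min_{\substack{E_1\succeq0,\ \tr E_1\le\omega_k(A)\\ E_2\succeq0,\ \tr E_2\le\omega_k(B)}}
\big\|(A+E_1)^{-1/2}\,C\,(B+E_2)^{-1/2}\big\|_2 .
\end{equation}
This is the leading \emph{classical} canonical correlation under the worst noise within the stated budgets. No orthogonality constraint appears in it, and it is the value of a semidefinite program (SDP). We prove that
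\[
\kappa_k\le\opt_k\le2\kappa_k .
\]
The right inequality is easy. The left one says that any correlation which survives all such noise is attained by a single pair of matrices with exactly $k$ orthonormal columns.

\vskip 1mm
\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove $\kappa_k\le\opt_k\le2\kappa_k$, with both constants optimal, and show that the worst-case gap of the natural SDP relaxation of \eqref{eq:occa} is exactly $2$ (Theorem~\ref{thm:main}).
\item We give a deterministic polynomial-time algorithm that attains correlation at least $(1-\epsilon)\kappa_k\ge(1-\epsilon)\opt_k/2$ (Theorem~\ref{thm:alg}). The ratio does not depend on the dimensions, on $k$, on condition numbers or on eigenvalue gaps. To our knowledge it is the first such guarantee for OCCA. If only $\lfloor k/2\rfloor$ columns are required, the factor $1/2$ can be removed (Theorem~\ref{thm:half}).
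\item For the OMCCA model of \cite{zwbl} we obtain the factor $O(1+k^{-1}\log\chi)$, where $\chi$ is the chromatic number of the weight graph (Theorem~\ref{thm:multi}). For tree weighting this is an absolute constant, whatever the number of views.
\end{itemize}

\noindent\textbf{Paper organization.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the two-view theorem and the algorithm, and Section~\ref{sec:round} analyzes the rounding procedure behind them. Section~\ref{sec:multi} treats OMCCA, and Section~\ref{sec:concl} concludes.

\vskip 1mm
\noindent\textbf{Notation.}
We write $\bbO^{n\times k}=\{X\in\bbR^{n\times k}:X^{\T}X=I_k\}$ and $\ip XY=\tr(X^{\T}Y)$. The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$. Eigenvalues $\lambda_i$ of a symmetric matrix are in nonincreasing order. The \emph{spread} of $X\in\bbR^{n\times k}$ is
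\[
\delta(X)=\lambda_1(X^{\T}X)-\lambda_k(X^{\T}X).
\]
A matrix of spread zero, that is, a scalar multiple of an element of $\bbO^{n\times k}$, is called a \emph{scaled frame}. We abbreviate
\[
a(X)=\tr(X^{\T}AX),\qquad b(Y)=\tr(Y^{\T}BY),\qquad c(X,Y)=\tr(X^{\T}CY),
\]
and $\omega_A=\omega_k(A)$, $\omega_B=\omega_k(B)$. A symmetric matrix $W$ of order $n+m$ has blocks $W_{11}\in\bbR^{n\times n}$, $W_{12}$ and $W_{22}$. A matrix $L$ with $n+m$ rows has the corresponding row blocks $L_1$ and $L_2$.

In complexity statements we count real arithmetic operations and treat symmetric eigendecompositions and SVDs as exact. SDPs are solved only approximately. ``Polynomial time'' means polynomial in the dimensions, in the logarithms of the condition numbers of the covariance matrices and, unless stated otherwise, in $\log(1/\epsilon)$.

\section{Related Work}\label{sec:related}

\subsection{Orthogonal Canonical Correlation Analysis}
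Cunningham and Ghahramani \cite{cugh} formulated \eqref{eq:occa} and applied Riemannian optimization to it. The SCF approach of \cite{zwbl} has since been extended to more general trace ratios \cite{wzl} and to regularized OCCA \cite{lwzb}. The theory in these papers concerns monotonicity, convergence and necessary conditions for optimality. Two other methods are to orthonormalize the leading CCA vectors, and to maximize the correlation of one pair of vectors at a time, orthogonally to the earlier pairs \cite{ssy}. Neither attains a fixed fraction of $\opt_k$.

\begin{example}
Let $k=2$, $A=B=\diag(1,t,1)$ and $C=\frac12\diag(1,1,0)$, with $t>1$. Both methods select the first two coordinate vectors and obtain $f=1/(1+t)$. The first and third coordinate vectors give $f=1/4$.
\end{example}

\subsection{Semidefinite Relaxations of Orthogonality Constraints}
The convex hull of $\{XX^{\T}:X\in\bbO^{n\times k}\}$ is $\{P:0\preceq P\preceq I,\ \tr P=k\}$ \cite{ovwo}. This fact underlies the relaxations in \cite{nemi,bupa}. Constant-factor rounding is known for bilinear forms and positive semidefinite quadratic forms in orthonormal matrices \cite{nrv,bks,cwpa}. Optimality certificates and exactness results under additional hypotheses are given in \cite{wzla,tkll}.

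These results do not cover \eqref{eq:occa}. To decide whether $\opt_k>\rho$ one needs the \emph{sign} of the maximum of the indefinite form $2c-\rho(ta+b/t)$, for $t>0$. Shifting the form to make it semidefinite turns a multiplicative guarantee into an additive error that depends on the largest eigenvalues of $A$ and $B$. For the related unbalanced Procrustes problem, Shu \cite{shu} recently proved NP-hardness and noted that the SDP relaxation gives no multiplicative guarantee for the residual.

Adding a fixed ridge to $A$ and $B$ is classical \cite{vino}, as is the interpretation of regularization as robustness \cite{elle}. In \eqref{eq:kappa} the ridges are matrices chosen by an adversary. We know of no earlier connection between this quantity and OCCA.

\subsection{Multiset Canonical Correlation Analysis}
For $k=1$, an SDP relaxation of multiset CCA is studied in \cite{rsss}. Our multiset analysis follows the truncated Gaussian rounding used for Grothendieck inequalities on graphs \cite{chwi,ammn}. A gain of $1/k$ in the logarithmic factor is known when the variables are unit vectors in $\bbR^k$ \cite{bov}. What we add is the treatment of orthonormal matrices together with the denominators.

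\section{A Minimax Theorem for Orthogonal CCA}\label{sec:main}

\subsection{Problem Formulation}
We assume $A\succ0$, $B\succ0$, $C\ne0$ and $1\le k\le\min\{n,m\}$. Singular covariances reduce to this case under the range constraint of \cite{zwbl}. Since $f$ is invariant under positive scaling of either argument, \eqref{eq:occa} may be maximized over nonzero scaled frames. For $\rho>0$, the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
2c(X,Y)>\rho\,\big(a(X)+b(Y)\big)\quad\Longrightarrow\quad X\ne0,\ Y\ne0,\ f(X,Y)>\rho .
\end{equation}

Normalize two scaled frames so that $a(X)=b(Y)=1$, stack them into a matrix $Z$, and put $W=ZZ^{\T}$. Replacing the constraint on each diagonal block by its convex conic hull gives the relaxation
\begin{equation}\label{eq:fantope}
\sdp_k=\max\left\{\ip C{W_{12}}\ :\
\begin{aligned}
&W\succeq0,\quad \ip A{W_{11}}=\ip B{W_{22}}=1,\\
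&kW_{ii}\preceq(\tr W_{ii})\,I\quad(i=1,2)
\end{aligned}\right\}.
\end{equation}

\begin{theorem}\label{thm:main}
For all $A$, $B$, $C$ and $k$ as above,
\[
\kappa_k\le\opt_k\le\sdp_k\le2\kappa_k .
\]
Over all $k$ and all data with positive definite joint covariance,
\[
\inf\frac{\opt_k}{\kappa_k}=1,\qquad \max\frac{\opt_k}{\kappa_k}=2,\qquad \sup\frac{\sdp_k}{\opt_k}=2 .
\]
\end{theorem}

We begin with a dual description of $\kappa_k$. For $W\succeq0$ let
\[
h(W)=\omega_A\|W_{11}\|_2+\omega_B\|W_{22}\|_2,\qquad
g(W)=\ip A{W_{11}}+\ip B{W_{22}}+h(W).
\]

\begin{lemma}\label{lem:dual}
We have
\begin{equation}\label{eq:sdp}
\kappa_k=\max\{2\ip C{W_{12}}:\ W\succeq0,\ g(W)\le1\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho>0$. The norm in \eqref{eq:kappa} is at most $\rho$ if and only if
\[
\rho\ip{A+E_1}{W_{11}}+\rho\ip{B+E_2}{W_{22}}-2\ip C{W_{12}}\ge0
\]
for all $W\succeq0$ with $\tr W=1$. The left side is affine in each of $W$ and $(E_1,E_2)$, and both range over compact convex sets. Its maximum over $(E_1,E_2)$ is $\rho g(W)-2\ip C{W_{12}}$. By the minimax theorem, $\kappa_k\le\rho$ if and only if $2\ip C{W_{12}}\le\rho g(W)$ for all $W\succeq0$.
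\end{proof}

The two upper bounds in Theorem~\ref{thm:main} follow. We have $\opt_k\le\sdp_k$ by construction. If $W$ is feasible in \eqref{eq:fantope}, then $P=kW_{11}/\tr W_{11}$ satisfies $0\preceq P\preceq I$ and $\tr P=k$, so $\ip AP\ge\omega_A$. Hence
\[
\omega_A\|W_{11}\|_2\le\omega_A\tr(W_{11})/k\le\ip A{W_{11}}=1 .
\]
The same holds for $B$. Thus $g(W)\le4$, and $\sdp_k\le2\kappa_k$ by Lemma~\ref{lem:dual}. The lower bound follows from Theorem~\ref{thm:alg} below on letting $\epsilon\to0$. Sharpness is proved in Subsection~\ref{ssec:sharp}.

\subsection{The Proposed Algorithm}
Algorithm~\ref{alg:main} rounds a solution of \eqref{eq:sdp}, rather than one of \eqref{eq:fantope}. Apart from one easy case, it first reduces the rank below $2k$. It then \emph{folds} a factor with $2k$ columns into one with $k$ columns whose two blocks have small spread. Finally it \emph{completes} the two blocks to scaled frames. The term $h$ in \eqref{eq:sdp} pays for the completion.

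\begin{algorithm}[ht]
\caption{OCCA with a global guarantee}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $A$, $B$, $C$, $k$ and $\epsilon\in(0,1)$.
\ENSURE $X\in\bbO^{n\times k}$ and $Y\in\bbO^{m\times k}$ with $f(X,Y)\ge(1-\epsilon)\kappa_k$.
\STATE set $\eta=\epsilon/5$ and $\theta=\min\{\omega_A/(\omega_A+\tr A),\ \omega_B/(\omega_B+\tr B)\}$;
\STATE solve \eqref{eq:sdp} to get $W^0\succeq0$ with $\rho:=2\ip C{W^0_{12}}/g(W^0)\ge\kappa_k/(1+\theta\eta^3)$;
\STATE form $M=\begin{bmatrix}-A&C/\rho\\ C^{\T}/\rho&-B\end{bmatrix}$;
\STATE if $M$ has at least $2k-1$ positive eigenvalues, return the pair of Lemma~\ref{lem:many};
\STATE collect in $R$ orthonormal eigenvectors for the positive eigenvalues of the matrix $(W^0)^{1/2}M(W^0)^{1/2}$, pad $R$ with zeros to $2k$ columns, and set $L=(W^0)^{1/2}R$;
\STATE set $P=L_1^{\T}L_1/\|L_1\|_2^2$ and $Q=L_2^{\T}L_2/\|L_2\|_2^2$, and apply Lemma~\ref{lem:fold} to their $\eta$-leading subspaces (Subsection~\ref{ssec:fold}) to get $\Gamma_+$ and $\Gamma_-$;
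\STATE complete $L_1\Gamma_\pm$ and $L_2\Gamma_\pm$ to scaled frames $X$ and $Y$ by Lemma~\ref{lem:complete}, fixing all signs by conditional expectations of $2c-(1-4\eta)\rho(a+b)$;
\RETURN $X/\|X\|_2$ and $Y/\|Y\|_2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:main} is deterministic, runs in polynomial time, and returns a feasible pair with
\[
f(X,Y)\ge(1-\epsilon)\kappa_k\ge\frac{1-\epsilon}2\,\opt_k .
\]
\end{theorem}

Any ascent method started at this pair, such as the alternating scheme of \cite{zwbl}, inherits the guarantee. The guarantee is close to $1$ when an optimal pair captures much more variance than the weakest principal components do.

\begin{corollary}
If $(X_*,Y_*)\in\bbO^{n\times k}\times\bbO^{m\times k}$ is a global maximizer of \eqref{eq:occa}, then the output of Algorithm~\ref{alg:main} satisfies
\[
f(X,Y)\ge(1-\epsilon)\Big(1+\frac{\omega_A}{a(X_*)}\Big)^{-1/2}\Big(1+\frac{\omega_B}{b(Y_*)}\Big)^{-1/2}\opt_k .
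\]
\end{corollary}

\begin{proof}
Take $E_1,E_2$ optimal in \eqref{eq:kappa}. By the Cauchy--Schwarz inequality,
\begin{align*}
c(X_*,Y_*)^2&\le\kappa_k^2\,\tr\big(X_*^{\T}(A+E_1)X_*\big)\tr\big(Y_*^{\T}(B+E_2)Y_*\big)\\
&\le\kappa_k^2\,\big(a(X_*)+\omega_A\big)\big(b(Y_*)+\omega_B\big).
\end{align*}
Now apply Theorem~\ref{thm:alg}.
\end{proof}

\section{Rounding the Semidefinite Program}\label{sec:round}

\subsection{Completing a matrix to a scaled frame}
A square contraction is the mean of a random orthogonal matrix, obtained by replacing its singular values with biased signs. We apply this standard device inside the span of the $k$ weakest principal directions. The resulting increase in variance is controlled by the spread.

\begin{lemma}\label{lem:complete}
For every $X_0\in\bbR^{n\times k}$ there is a random scaled frame $X$, an affine function of $k$ independent random signs, such that $\bbE X=X_0$ and
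\begin{itemize}
\item[(i)] $\bbE\,a(X)\le a(X_0)+\omega_A\,\delta(X_0)$;
\item[(ii)] $a(X)\le a(X_0)+\omega_A\|X_0\|_2^2$ for every outcome.
\end{itemize}
\end{lemma}

\begin{proof}
In a suitable orthonormal basis, $A=\diag(A_1,A_2)$ with $A_1$ of order $k$ and $\tr A_1=\omega_A$. Let $G\in\bbR^{k\times k}$ and $H$ be the corresponding row blocks of $X_0$. Put
\[
\mu=\|X_0\|_2^2,\qquad \Delta=\mu I_k-X_0^{\T}X_0,\qquad K=(G^{\T}G+\Delta)^{1/2}.
\]
Then $0\preceq\Delta\preceq\delta(X_0)I$ and $K^2=\mu I-H^{\T}H$. Because $G^{\T}G\preceq K^2$, the matrix $T=GK^\dagger$ satisfies $\|T\|_2\le1$ and $G=TK$. Take an SVD $T=\sum_{i=1}^k\tau_iu_iv_i^{\T}$ and independent signs $s_i\in\{\pm1\}$ with $\bbE s_i=\tau_i$. Define
\[
G_s=\sum_{i=1}^ks_iu_iv_i^{\T}K,\qquad X=\begin{bmatrix}G_s\\H\end{bmatrix}.
\]
Then $\bbE X=X_0$ and $X^{\T}X=K^2+H^{\T}H=\mu I$. Since $G_sG_s^{\T}\preceq\mu I$, we get (ii).

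By independence,
\[
\bbE\,G_sG_s^{\T}=GG^{\T}+\sum_id_iu_iu_i^{\T},\qquad d_i=(1-\tau_i^2)\|Kv_i\|_2^2 .
\]
On the other hand,
\[
\Delta=K(I-T^{\T}T)K=\sum_i(1-\tau_i^2)(Kv_i)(Kv_i)^{\T}.
\]
The $i$th term of this sum is positive semidefinite and has norm $d_i$, so $d_i\le\delta(X_0)$. Hence $\bbE\,G_sG_s^{\T}\preceq GG^{\T}+\delta(X_0)I$. Taking the inner product with $A_1$ proves (i).
\end{proof}

\subsection{The case of many large canonical correlations}
The next lemma uses the classical fact that an ellipsoid in dimension $2k-1$ has a spherical central section of dimension $k$. In matrix form this is the construction of higher-rank numerical ranges in \cite{ckz}.

\begin{lemma}\label{lem:many}
If the matrix $M$ of Algorithm~\ref{alg:main} has at least $2k-1$ positive eigenvalues, then a feasible pair with $f(X,Y)>\rho$ can be computed from two eigendecompositions.
\end{lemma}

\begin{proof}
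Choose $L$ with $2k-1$ orthonormal columns and $L^{\T}ML\succ0$. Let $P=L_1^{\T}L_1$, so that $L_2^{\T}L_2=I-P$. Let $p_1\ge\dots\ge p_{2k-1}$ be the eigenvalues of $P$, with orthonormal eigenvectors $e_i$. For $i<k$ we have $p_i\ge p_k\ge p_{2k-i}$, so the span of $e_i$ and $e_{2k-i}$ contains a unit vector $\gamma_i$ with $\gamma_i^{\T}P\gamma_i=p_k$. The matrix $\Gamma=[\gamma_1,\dots,\gamma_{k-1},e_k]$ satisfies $\Gamma^{\T}\Gamma=I$ and $\Gamma^{\T}P\Gamma=p_kI$. Thus $X=L_1\Gamma$ and $Y=L_2\Gamma$ are scaled frames, and
\[
2c(X,Y)/\rho-a(X)-b(Y)=\tr(\Gamma^{\T}L^{\T}ML\Gamma)>0 .
\]
Apply \eqref{eq:amgm} and normalize.
\end{proof}

\subsection{Folding two subspaces}\label{ssec:fold}
The following construction is the main step. It halves the number of columns while preserving second moments on two prescribed subspaces, whatever their relative position.

\begin{lemma}\label{lem:fold}
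Let $\cU,\cV\subset\bbR^{2k}$ be subspaces of dimension at least $k$. One can compute $\Gamma_+,\Gamma_-\in\bbR^{2k\times k}$ with the following properties. Put $\Xi=\frac12(\Gamma_+\Gamma_+^{\T}+\Gamma_-\Gamma_-^{\T})$. If $\Pi$ is the orthogonal projector onto either subspace and $\Gamma\in\{\Gamma_+,\Gamma_-\}$, then
\begin{itemize}
\item[(i)] $\Pi\,\Xi\,\Pi=\Pi$;
\item[(ii)] $\Gamma^{\T}\Gamma\preceq2I_k$;
\item[(iii)] $\Gamma^{\T}\Pi\Gamma\succeq I_k$, with equality if $\rank\Pi=k$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $\dim\cU\ge\dim\cV$. The principal vectors of the pair \cite{bjgo} give orthonormal bases
\[
\cU:\ w_1,\dots,w_p,\ u_1,\dots,u_d,\ z_1,\dots,z_e,\qquad
\cV:\ w_1,\dots,w_p,\ v_1,\dots,v_d,
\]
where $u_i^{\T}v_i=\sigma_i\in[0,1)$ and all other inner products of distinct listed vectors vanish. These vectors are linearly independent, so $p+2d+e\le2k$. Also $p+d\ge k$. Hence
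\[
0\le k-d\le p,\qquad p+e-(k-d)\le k-d .
\]
The list $w_{k-d+1},\dots,w_p,z_1,\dots,z_e$ therefore has at most $k-d$ members. Pad it with zero vectors to a list $y_1,\dots,y_{k-d}$. Let the columns of $\Gamma_\pm$ be
\[
\gamma_i=\frac{u_i+v_i}{1+\sigma_i}\quad(1\le i\le d),\qquad\qquad w_j\pm y_j\quad(1\le j\le k-d).
\]
The columns are mutually orthogonal, $\|\gamma_i\|_2^2=2/(1+\sigma_i)\le2$, and $\|w_j\pm y_j\|_2^2\le2$. This is (ii).

The projections of $\gamma_i$ onto $\cU$ and $\cV$ are $u_i$ and $v_i$, respectively. Each $w_j$ is fixed by both projectors, and each $z_j$ is fixed by the first and annihilated by the second. Since
\[
\Xi=\sum_{i=1}^d\gamma_i\gamma_i^{\T}+\sum_{j=1}^pw_jw_j^{\T}+\sum_{j=1}^ez_jz_j^{\T},
\]
we obtain (i). The same facts show that the columns of $\Pi\Gamma$ are mutually orthogonal and have norm at least one, so $\Gamma^{\T}\Pi\Gamma\succeq I$. By (i), the average of the two traces $\tr(\Gamma_\pm^{\T}\Pi\Gamma_\pm)$ is $\rank\Pi$. This forces equality when $\rank\Pi=k$.
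\end{proof}

Let $0\preceq P\preceq I_{2k}$ and $0<\eta<1$. Let $j$ be the larger of $k$ and the number of eigenvalues of $P$ exceeding $1-\eta$. The \emph{$\eta$-leading subspace} of $P$ is the span of orthonormal eigenvectors for its $j$ largest eigenvalues, with ties broken arbitrarily. Its projector $\Pi$ commutes with $P$, and
\begin{equation}\label{eq:leading}
P\preceq I-\eta(I-\Pi).
\end{equation}
The next lemma shows that a fold along this subspace has small spread, and that a step away from the fold increases the top eigenvalue only at second order.

\begin{lemma}\label{lem:spread}
Let $\Pi$ project onto the $\eta$-leading subspace of $P$. Suppose that $\Gamma_\pm$ and $\Xi$ satisfy (i)--(iii) of Lemma~\ref{lem:fold} for this $\Pi$. Then
\begin{itemize}
\item[(a)] $\delta(P^{1/2}\Gamma_\pm)\le1+\eta$;
\item[(b)] for $0\le t\le1$, the matrix $\Xi_t=I+t(I-\Xi)$ is positive semidefinite, and $\|P^{1/2}\Xi_tP^{1/2}\|_2\le1+t^2/\eta$.
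\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\Gamma=\Gamma_\pm$. If $\rank\Pi>k$, then $(1-\eta)\Pi\preceq P\preceq I$, so
\[
(1-\eta)I\preceq\Gamma^{\T}P\Gamma\preceq2I .
\]
If $\rank\Pi=k$, put $p=\lambda_k(P)$. Then $p\Pi\preceq P\preceq\Pi+p(I-\Pi)$. In this case $\Gamma^{\T}\Pi\Gamma=I$ and $\Gamma^{\T}(I-\Pi)\Gamma\preceq I$, so
\[
pI\preceq\Gamma^{\T}P\Gamma\preceq(1+p)I .
\]

(b) Put $D=I-\Xi$. Since $0\preceq\Xi\preceq2I$, we have $\|D\|_2\le1$ and $\Xi_t\succeq0$. Also $\Pi D\Pi=0$. Let $x$ be a unit vector, $y=P^{1/2}x$ and $s=\|(I-\Pi)x\|_2$. Then $\|y\|_2^2\le1-\eta s^2$ by \eqref{eq:leading}, and $\|y-\Pi y\|_2\le s$ because $\Pi$ commutes with $P$. Consequently
\[
y^{\T}Dy=(y-\Pi y)^{\T}D(y+\Pi y)\le2s,
\]
and $y^{\T}\Xi_ty\le1-\eta s^2+2ts\le1+t^2/\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
We use the notation of Algorithm~\ref{alg:main}. Since $\ip A{W_{11}}\le(\tr A)\|W_{11}\|_2$, and likewise for $B$, we have $\theta g(W)\le h(W)$ for all $W\succeq0$. Also
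\[
\ip MW=2\ip C{W_{12}}/\rho-g(W)+h(W).
\]
Lemma~\ref{lem:dual} and line 2 therefore give $\ip M{W^0}=h(W^0)>0$ and
\begin{equation}\label{eq:nearopt}
\ip MW\le(1+\eta^3)\,h(W)\qquad\text{for all }W\succeq0 .
\end{equation}
It suffices to produce scaled frames with $f>(1-4\eta)\rho$, because $(1-4\eta)\rho\ge(1-5\eta)\kappa_k$. If the algorithm stops at line 4, Lemma~\ref{lem:many} does so. Assume that it does not stop there.

\smallskip
\emph{Step 1: rank reduction.} The matrix $S=(W^0)^{1/2}M(W^0)^{1/2}$ has no more positive eigenvalues than $M$, so line 5 is well defined. From now on let $W=LL^{\T}$ and $h=h(W)$. Since $RR^{\T}$ is an orthogonal projector, $W\preceq W^0$. Therefore
\begin{equation}\label{eq:reduced}
\ip MW=\tr(R^{\T}SR)\ge\tr S=h(W^0)\ge h .
\end{equation}
In particular $\ip MW>0$. This forces $W_{12}\ne0$, so $L_1$ and $L_2$ are nonzero, $h>0$, and line 6 is well defined.

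\smallskip
\emph{Step 2: the fold nearly preserves the objective.} Put $W'=L\Xi L^{\T}$ and $t=\eta^2$, and consider
\[
W_t=L\Xi_tL^{\T}=(1+t)W-tW'\succeq0 .
\]
By the polar decomposition of $L_1$ and Lemma~\ref{lem:spread}(b),
\[
\|L_1\Xi_tL_1^{\T}\|_2=\|L_1\|_2^2\,\|P^{1/2}\Xi_tP^{1/2}\|_2\le(1+\eta^3)\|W_{11}\|_2 .
\]
The second block obeys the analogous bound, so $h(W_t)\le(1+\eta^3)h$. Applying \eqref{eq:nearopt} to $W_t$ and using \eqref{eq:reduced}, we find
\[
(1+t)h-t\ip M{W'}\le(1+\eta^3)^2h\le(1+3\eta^3)h .
\]
Thus
\begin{equation}\label{eq:gain}
\ip M{W'}\ge(1-3\eta)h .
\end{equation}

\smallskip
\emph{Step 3: completion.} Choose $\Gamma\in\{\Gamma_+,\Gamma_-\}$ uniformly at random. By Lemma~\ref{lem:spread}(a),
\[
\omega_A\,\delta(L_1\Gamma)+\omega_B\,\delta(L_2\Gamma)\le(1+\eta)h .
\]
Given $\Gamma$, apply Lemma~\ref{lem:complete} independently to $L_1\Gamma$ with $A$ and to $L_2\Gamma$ with $B$. Call the resulting scaled frames $X$ and $Y$, and put $\zeta=2\ip C{W'_{12}}/\rho$. By conditional independence, $\bbE\,2c(X,Y)=\rho\zeta$. By \eqref{eq:gain},
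\[
0\le\ip A{W'_{11}}+\ip B{W'_{22}}\le\zeta-(1-3\eta)h .
\]
In particular $\zeta\ge(1-3\eta)h>0$. Lemma~\ref{lem:complete}(i) now gives
\[
\bbE\big[a(X)+b(Y)\big]\le\zeta+4\eta h\le\frac{1+\eta}{1-3\eta}\,\zeta<\frac{\zeta}{1-4\eta}.
\]
Hence $\Phi=2c(X,Y)-(1-4\eta)\rho\,(a(X)+b(Y))$ has positive expectation.

For each choice of $\Gamma$, the variable $\Phi$ is an explicit quadratic polynomial in $2k$ independent signs with known means. Its conditional expectations are therefore computable. Fix $\Gamma$, and then the signs one at a time, without decreasing the conditional expectation. The outcome has $\Phi>0$, so $f(X,Y)>(1-4\eta)\rho$ by \eqref{eq:amgm}.

\smallskip
\emph{Running time.} Scaling $A$, $B$ or $C$ multiplies $f$ and $\kappa_k$ by the same factor, so we may first scale all three to unit spectral norm. With scalar variables bounding $\|W_{11}\|_2$ and $\|W_{22}\|_2$, problem \eqref{eq:sdp} is a strictly feasible SDP. Its feasible set is bounded in terms of $\|A^{-1}\|_2$ and $\|B^{-1}\|_2$, and its value is at least $1/(k+1)$ by \eqref{eq:kappa}. The relative accuracy in line 2 is thus reached in polynomial time \cite{vabo}. The other lines need a bounded number of spectral decompositions and polynomially many arithmetic operations. \qed

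\subsection{Sharpness and hardness}\label{ssec:sharp}
Two examples complete the proof of Theorem~\ref{thm:main}. In both the joint covariance is positive definite.

\begin{example}
Let $A=I_n$, $B=I_m$ and $C=\frac12\diag(I_k,0)$. Then $\opt_k=1/2$. Noises of the form $\diag(I_k,0)$ are admissible in \eqref{eq:kappa} and give $\kappa_k\le1/4$. Hence $\opt_k=2\kappa_k$.
\end{example}

\begin{example}\label{ex:gap}
Let $k\ge3$, $d=k-1$, $n=m=2d$, $\gamma=1/(2d)$ and
\[
A=\diag(d^{-2}I_d,\ I_d),\qquad B=\diag(I_d,\ d^{-2}I_d),\qquad C=\gamma I_{2d}.
\]
Take $L_1=\diag(I_d,d^{-1/2}I_d)$ and $L_2=\diag(d^{-1/2}I_d,I_d)$. Each $L_iL_i^{\T}$ has norm $1$ and trace $k$, and $W=LL^{\T}/(1+1/d)$ is feasible in \eqref{eq:fantope}. Therefore
\[
\sdp_k\ge\frac{2\gamma\sqrt d}{1+1/d}.
\]

Now let $X,Y\in\bbO^{2d\times k}$, with row blocks $X_1,X_2,Y_1,Y_2\in\bbR^{d\times k}$. Put $\alpha=\|X_2\|_F^2\le a(X)$ and $\beta=\|Y_1\|_F^2\le b(Y)$. Since $d<k$, the block $X_1$ has a nontrivial kernel, so $X_2$ has a singular value equal to $1$. Thus $\alpha\ge1$ and $\|X_2\|_{\tr}\le1+\sqrt{d(\alpha-1)}$. The same holds for $Y_1$ and $\beta$. As $X_1$ and $Y_2$ are contractions,
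\[
\frac{c(X,Y)}\gamma\le\|Y_1\|_{\tr}+\|X_2\|_{\tr}
\le2+\sqrt d\,\big(\sqrt{\alpha-1}+\sqrt{\beta-1}\big)\le(2+\sqrt d)\sqrt{\alpha\beta},
\]
where the last step uses the Cauchy--Schwarz inequality. Hence $\opt_k\le\gamma(2+\sqrt d)$. It follows that $\sdp_k/\opt_k\to2$ as $k\to\infty$. Since $\sdp_k/2\le\kappa_k\le\opt_k$, also $\opt_k/\kappa_k\to1$.
\end{example}

Some approximation is unavoidable, as a consequence of Shu's theorem.

\begin{proposition}
It is NP-hard to compute $\opt_k$ for rational data to an accuracy specified in binary.
\end{proposition}

\begin{proof}
Shu \cite[Proposition~3.4 and (3.11)]{shu} reduces the maximization of an integer quadratic form over $\{\pm1\}^k$ to the unbalanced Procrustes problem, in such a way that an explicit affine function of the Procrustes optimum differs from the maximum by less than one. After scaling, this shows that it is NP-hard to compute
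\[
\varphi_*=\max_{G\in\bbO^{n\times k}}\big\{2\tr(G^{\T}D)-\tr(G^{\T}HG)\big\}
\]
within additive error $1$, for rational $D$ and $H\succeq0$.

Take an integer $r\ge1+\|D\|_{\tr}+\tr H$ and put $\Lambda=400r^3$. Consider OCCA with $k+1$ columns and
\[
A=\diag(0,H)+\tfrac{\Lambda}{k+1}I,\qquad B=I_{k+1},\qquad C=\diag(\Lambda,D).
\]
The square matrix $Y$ can be absorbed into $X$. So $(k+1)\opt_{k+1}^2=\max_Xc^2/a$, where $c=\ip CX$ and $a=a(X)\in[\Lambda,\Lambda+r]$. We use the identity $c^2/a=2c-a+(c-a)^2/a$. The matrices $X=\diag(1,G)$ show that the maximum is at least $\Lambda+\varphi_*$, and also at least $(\Lambda-r)^2/(\Lambda+r)$.

A maximizer with $c>0$ therefore has $\Lambda-2r\le c\le\Lambda x_{11}+r$, where $x_{11}$ is its corner entry. Hence $x_{11}\ge1-3r/\Lambda$ and $|c-a|\le3r$. A plane rotation taking the first column to the first coordinate vector moves $X$ by at most $\sqrt{6r/\Lambda}$ in spectral norm, to a matrix $\diag(1,G)$. Thus
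\[
0\le(k+1)\opt_{k+1}^2-\Lambda-\varphi_*\le2r\sqrt{6r/\Lambda}+9r^2/\Lambda<\tfrac12 .
\]
Finally, multiplying $C$ by a small positive rational makes the joint covariance positive definite and only rescales the optimum.
\end{proof}

\subsection{Trading columns for correlation}
The factor two can be moved from the correlation to the number of columns. The method is a deflation, as in \cite{ssy}, but it is applied to a fixed quadratic form rather than to the correlation of each new pair.

\begin{theorem}\label{thm:half}
Let $k\ge2$ and $r=\lfloor k/2\rfloor$. One can compute $X\in\bbO^{n\times r}$ and $Y\in\bbO^{m\times r}$ with $f(X,Y)\ge(1-\epsilon)\opt_k$ in polynomial time, where the dependence on $\epsilon$ is polynomial in $1/\epsilon$.
\end{theorem}

\begin{proof}
Put $\eta=\epsilon/2$ and $\tau=\eta\sqrt{\omega_A\omega_B}/(2k)$. For $\rho,t>0$ let
\[
q(x,y)=2x^{\T}Cy/\rho-t\,x^{\T}Ax-y^{\T}By/t .
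\]
For $j=1,\dots,r$, choose $(x_j,y_j)$ to maximize $q$, up to additive error $\tau$, over unit vectors $x\perp x_1,\dots,x_{j-1}$ and $y\perp y_1,\dots,y_{j-1}$. On these subspaces the SDP relaxation has two equality constraints and a bounded feasible set. Rank reduction \cite{pata} turns any feasible point into one of rank one without lowering the objective. So each step takes polynomial time.

Let $(X_*,Y_*)$ solve \eqref{eq:occa}, and put $a_*=a(X_*)$, $b_*=b(Y_*)$ and $t_*=\sqrt{b_*/a_*}$. We know that $\opt_k\in[\kappa_k,2\kappa_k]$ and $t_*^2\in[\omega_B/\tr A,\ \tr B/\omega_A]$. Run the procedure on geometric grids of ratio $1+\eta$ for $\rho$ and $t$, and keep the best output. Grids of polynomial size contain a point with
\[
(1+\eta)\rho\le\opt_k\le(1+\eta)^2\rho,\qquad 1\le t/t_*\le1+\eta .
\]
At that point let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of the form $w\mapsto q(X_*w,Y_*w)$. Then
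\[
\sum_{i=1}^k\mu_i=\sqrt{a_*b_*}\,\Big(\frac{2\,\opt_k}\rho-\frac t{t_*}-\frac{t_*}t\Big)\ge\eta\sqrt{a_*b_*}\ge2k\tau .
\]
The span of the first $2j-1$ eigenvectors contains a unit vector $w$ for which $(X_*w,Y_*w)$ meets the $2j-2$ linear constraints of step $j$. So $q(x_j,y_j)\ge\mu_{2j-1}-\tau$, and
\[
\sum_{j=1}^rq(x_j,y_j)\ge\frac12\sum_{i=1}^{2r}\mu_i-r\tau\ge\frac rk\sum_{i=1}^k\mu_i-r\tau>0 .
\]
Let $X=[x_1,\dots,x_r]$ and $Y=[y_1,\dots,y_r]$. Applying \eqref{eq:amgm} to $(\sqrt t\,X,Y/\sqrt t)$ gives $f(X,Y)>\rho\ge(1-\epsilon)\opt_k$.
\end{proof}

\section{Orthogonal Multiset CCA}\label{sec:multi}

\subsection{Problem Formulation}
Consider $\ell$ views with covariance blocks $C_{ij}=C_{ji}^{\T}\in\bbR^{n_i\times n_j}$, where $C_{ii}\succ0$ and $k\le\min_in_i$. Write $a_i(X)=\tr(X^{\T}C_{ii}X)$ and $\omega^{(i)}=\omega_k(C_{ii})$. Given weights $\rho_{ij}=\rho_{ji}\ge0$, the OMCCA problem of \cite{zwbl} is
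\[
\opt=\max_{X_i\in\bbO^{n_i\times k}}f(\{X_i\}),\qquad
f(\{X_i\})=\sum_{i\ne j}\rho_{ij}\frac{\tr(X_i^{\T}C_{ij}X_j)}{\sqrt{a_i(X_i)\,a_j(X_j)}} .
\]
The \emph{weight graph} joins $i\ne j$ when $\rho_{ij}>0$. With $g_i(V)=\ip{C_{ii}}V+\omega^{(i)}\|V\|_2$, the analogue of \eqref{eq:sdp} is
\begin{equation}\label{eq:multisdp}
\kappa=\max\Big\{\sum_{i\ne j}\rho_{ij}\ip{C_{ij}}{W_{ij}}:\ W\succeq0,\ g_i(W_{ii})\le1\ \ (1\le i\le\ell)\Big\}.
\end{equation}

\subsection{The Proposed Algorithm}
Lemma~\ref{lem:fold} is specific to two subspaces. Algorithm~\ref{alg:multi} replaces it by a Gaussian matrix and keeps the completion step.

\begin{algorithm}[ht]
\caption{OMCCA with a global guarantee}\label{alg:multi}
\begin{algorithmic}[1]
\REQUIRE $\{C_{ij}\}$, $\{\rho_{ij}\}$, $k$, and an integer $\chi\ge2$ such that the weight graph is $\chi$-colorable.
\ENSURE $X_i\in\bbO^{n_i\times k}$ for $1\le i\le\ell$.
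\STATE find $W=LL^{\T}$ feasible in \eqref{eq:multisdp} with value at least $3\kappa/4$, and split $L$ into row blocks $L_i$;
\STATE draw $\Gamma$ with $k$ columns and independent $N(0,1/k)$ entries, and set the threshold $R=3+\sqrt{8\ln(60\chi)/k}$;
\FOR{$i=1,\dots,\ell$, independently given $\Gamma$,}
\STATE set $G_i=L_i\Gamma$; let $Z_i^0=G_i/R$ if $a_i(G_i)+\omega^{(i)}\|G_i\|_2^2\le R^2$, and $Z_i^0=0$ otherwise;
\STATE complete $Z_i^0$ to a scaled frame $Z_i$ by Lemma~\ref{lem:complete} with $A=C_{ii}$;
\STATE write $Z_i=q_iX_i/\sqrt{a_i(X_i)}$ with $q_i\ge0$ and $X_i\in\bbO^{n_i\times k}$, and replace $X_i$ by $-X_i$ with probability $(1-q_i)/2$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:multi}
Algorithm~\ref{alg:multi} runs in polynomial time, and
\[
\frac{\kappa}{2R^2}\le\bbE f(\{X_i\})\le\opt\le2\kappa,\qquad R^2=O\Big(1+\frac{\log\chi}k\Big).
\]
For uniform weights on $\ell$ views, the supremum of $\kappa/\opt$ over all data is of order $1+k^{-1}\log\ell$, with absolute implied constants.
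\end{theorem}

\begin{proof}
Stack the matrices $X_i/\sqrt{a_i(X_i)}$ of an optimal solution into $Z$. Then $ZZ^{\T}/2$ is feasible in \eqref{eq:multisdp}, so $\opt\le2\kappa$.

\smallskip
\emph{A bilinear estimate.} For families $U=(U_i)$ and $V=(V_i)$ of square-integrable random $n_i\times k$ matrices, define
\[
\cB(U,V)=\sum_{i\ne j}\rho_{ij}\,\bbE\tr(U_i^{\T}C_{ij}V_j),\qquad
|U|=\max_ig_i\big(\bbE\,U_iU_i^{\T}\big)^{1/2}.
\]
The form $\cB$ is symmetric. The function $|\cdot|$ is a norm, since it is a supremum of Hilbert space norms. We claim that
\begin{equation}\label{eq:twosided}
-(\chi-1)\kappa|U|^2\le\cB(U,U)\le\kappa|U|^2 .
\end{equation}
The upper bound follows from \eqref{eq:multisdp} applied to the block matrix $(\bbE\,U_iU_j^{\T})$. For the lower bound, assign the vertices of a regular simplex to the $\chi$ colors. This gives unit vectors $\xi_i$ with $\xi_i^{\T}\xi_j=-1/(\chi-1)$ on every edge. The block matrix $\big((\xi_i^{\T}\xi_j)\,\bbE\,U_iU_j^{\T}\big)$ is positive semidefinite, has the same diagonal blocks, and has objective value $-\cB(U,U)/(\chi-1)$. This proves \eqref{eq:twosided}. By polarization, $|\cB(U,V)|\le\chi\kappa|U||V|$.

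\smallskip
\emph{The truncation error.} The $k$th smallest eigenvalue of $C_{ii}$ is at least $\omega^{(i)}/k$. Splitting the trace in an eigenbasis of $C_{ii}$, we get
\[
\tr W_{ii}\le k\|W_{ii}\|_2+\frac k{\omega^{(i)}}\ip{C_{ii}}{W_{ii}}\le\frac k{\omega^{(i)}} .
\]
The Chevet--Gordon inequality \cite{gord} gives
\[
\bbE\|L_i\Gamma\|_2\le\|L_i\|_F/\sqrt k+\|L_i\|_2\le2/\sqrt{\omega^{(i)}} .
\]
Consider the norm $N_i(Z)=(a_i(Z)+\omega^{(i)}\|Z\|_2^2)^{1/2}$ and put $\nu_i=N_i(G_i)$. Since $\bbE\,a_i(G_i)\le1$, we have $\bbE\nu_i\le3$. Moreover $N_i(L_iH)^2\le g_i(W_{ii})\|H\|_F^2\le\|H\|_F^2$ for every $H$. Gaussian concentration for Lipschitz functions \cite{ledo} therefore yields
\[
\Pr(\nu_i>3+s)\le e^{-ks^2/2}\qquad(s\ge0).
\]
In particular $(\bbE\nu_i^4)^{1/4}\le3+8^{1/4}<5$. Let $T_i=G_i-RZ_i^0$, which equals $G_i$ when $\nu_i>R$ and vanishes otherwise. By convexity of $g_i$ and the Cauchy--Schwarz inequality,
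\[
|T|^2\le\max_i\bbE\big[\nu_i^2\,\mathbf 1_{\{\nu_i>R\}}\big]\le25\,e^{-k(R-3)^2/4}=(12\chi)^{-2}.
\]
Since $\bbE\,G_iG_j^{\T}=W_{ij}$, we have $|G|\le1$ and $\cB(G,G)\ge3\kappa/4$. Hence
\[
\cB(G-T,G-T)\ge\tfrac34\kappa-\chi\kappa\big(2|T|+|T|^2\big)\ge\tfrac12\kappa .
\]

\smallskip
\emph{The output.} Lemma~\ref{lem:complete}(ii) gives $q_i^2=a_i(Z_i)\le N_i(Z_i^0)^2\le1$, so line 6 is well defined. Given $\Gamma$, the final matrices $X_i/\sqrt{a_i(X_i)}$ are independent with means $Z_i^0$. Thus $\bbE f=\cB(G-T,G-T)/R^2\ge\kappa/(2R^2)$.

\smallskip
\emph{Tightness.} By \cite{ammn}, there is an absolute constant $c_0>0$ with the following property. For every $\ell\ge2$ there are a symmetric $\ell\times\ell$ matrix $J$ with zero diagonal and a matrix $V\succeq0$ with unit diagonal such that
\[
\ip JV\ge c_0(\log\ell)\,\beta,\qquad \beta:=\max_{x\in[-1,1]^\ell}x^{\T}Jx>0 .
\]
Scale $J$ so that $I+J\succ0$. Take $n_i=k$, $C_{ii}=I_k$, $C_{ij}=J_{ij}I_k$ and $\rho_{ij}=1$. The matrix $W=(V\otimes I_k)/(2k)$ is feasible in \eqref{eq:multisdp}, so $\kappa\ge\ip JV/2$. On the other hand, $f=k^{-1}\sum_{i\ne j}J_{ij}\ip{X_i}{X_j}$. Each of the $k^2$ matrix positions contributes at most $\beta/k$ to this sum, so $\opt\le k\beta$. Therefore $\kappa/\opt\ge\max\{1/2,\ c_0\log\ell/(2k)\}$, which matches the upper bound for $\chi=\ell$.
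\end{proof}

\begin{remark}
The chromatic number need not be computed, since one can run Algorithm~\ref{alg:multi} for $\chi=2,\dots,\ell$ and keep the best output. For the three weighting schemes of \cite{zwbl}, the approximation factor is $O(1)$ for tree weighting, $O(1+k^{-1}\log p)$ for top-$p$ weighting, and $O(1+k^{-1}\log\ell)$ for uniform weighting. It is $O(1)$ for all weights once $k\ge\log\ell$. We have not optimized the constants in Theorem~\ref{thm:multi}.
\end{remark}

\section{Conclusion}\label{sec:concl}

Up to a sharp factor of two, OCCA measures the classical canonical correlation that remains after the worst noise of total variances $\omega_k(A)$ and $\omega_k(B)$ is added to the two views. Orthonormal projections attaining this correlation, to any prescribed accuracy, can be computed from one SDP and a few spectral decompositions. This gives OCCA a global guarantee that local solvers inherit when started from the computed pair, and the completion step extends the approach to any number of views.

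The factor two is optimal for the minimax formula and for the relaxation \eqref{eq:fantope}. We have not shown that it is optimal among all polynomial-time algorithms, and that threshold remains open. Our results are theoretical. For large data sets it would be useful to solve \eqref{eq:sdp} by an eigenvalue iteration with a cost per step comparable to that of the SCF method.

\end{document}
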